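# Sharp relaxation thresholds for a hybrid algorithm of nonexpansive semigroups with growing averaging times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Wang proved a strong convergence criterion for a hybrid algorithm that combines a steepest-descent step, a firmly nonexpansive equilibrium resolvent, and the mean of a nonexpansive semigroup over $[0,t_n]$. They assumed relaxation parameters below $1$ and $t_{n+1}/t_n\to1$. We study how far these two conditions can be weakened when the relaxation parameter is constant. Let $\alpha^*(q)$ be the threshold up to which the criterion holds, for all such problems in all real Hilbert spaces, when $t_n\to\infty$ and $\limsup t_{n+1}/t_n\le q$. We prove that $\alpha^*(1)=5/4$, that $\alpha^*(q)>1$ exactly when $q$ is finite, and that $\alpha^*(q)=1+(4q)^{-2/3}+O(1/q)$ as $q\to\infty$.

**Keywords:** mixed equilibrium problem; variational inequality; nonexpansive semigroup; over-relaxation

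## 1 Introduction

In what follows, $H$ is a real Hilbert space and $\mathcal S=\{S(s):s\ge0\}$ is a nonexpansive semigroup on $H$. Thus each $S(s)$ is nonexpansive, $S(0)=I$, $S(s+t)=S(s)S(t)$, and the orbits are continuous. We write
$$A_tx=\frac1t\int_0^tS(s)x\,ds .$$
The mapping $J:H\to H$ is firmly nonexpansive. The main example is the resolvent of the mixed equilibrium problem
$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in H,$$
whose solutions $x$ are the fixed points of $J$. We assume that $\Gamma=\operatorname{Fix}J\cap\operatorname{Fix}\mathcal S\neq\emptyset$ and that $F:H\to H$ is Lipschitzian and $\eta$-strongly monotone. There is then a unique $x^*\in\Gamma$ with
$$\langle Fx^*,p-x^*\rangle\ge0,\quad\forall p\in\Gamma .$$

Yamada [1] introduced the hybrid steepest-descent method for such inequalities. Ceng and Yao [2] treated mixed equilibrium problems, and Yang *et al.* [3] treated semigroups. In 2014, Jiang and Wang [4] combined these approaches. For a constant relaxation parameter $\alpha$, their explicit algorithm is
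$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha)y_n+\alpha A_{t_n}Jy_n,\tag{1.1}$$
where we always assume
$$\lambda_n>0,\qquad\sum_n\lambda_n=\infty,\qquad 0<t_n\to\infty.\tag{1.2}$$
Their Theorem 3.2 gives the criterion
$$x_n\to x^*\ \text{and}\ y_n\to x^*\quad\Longleftrightarrow\quad\lambda_nFx_n\to0.\tag{1.3}$$
It requires $t_{n+1}/t_n\to1$ (their condition (vi)), relaxation parameters eventually in a compact subset of $(0,1)$ (their condition (vii)), and an upper bound on $\lambda_n$. The implication from left to right in (1.3) is immediate.

For $1\le q\le\infty$, call $(\alpha,q)$ *admissible* if (1.3) holds for all $H,\mathcal S,J,F,x_0$ as above and all parameters satisfying (1.2) and $\limsup t_{n+1}/t_n\le q$. Put
$$\alpha^*(q)=\sup\{\beta:(\alpha,q)\text{ is admissible for every }\alpha\in(0,\beta)\}.$$

Over-relaxation is usually justified by averagedness. Ogura and Yamada [5] found the averagedness constant of a composition, and Huang *et al.* [6] proved it tight. This theory gives no range beyond $1$ here: our examples show that, for each $\alpha>1$, the mapping $(1-\alpha)I+\alpha A_t$ can increase the distance to a fixed point. Sharp conditions on other parameters were obtained by Akiyama and Suzuki [7], for the times in Browder's scheme, and by Sulaver [8], for vanishing resolvent parameters.

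In this paper we prove that
$$\alpha^*(1)=\frac54,\qquad\alpha^*(q)=1+(4q)^{-2/3}+O(1/q)\quad(q\to\infty),\qquad\alpha^*(\infty)=1 .$$
So the ratio condition can be dropped when $\alpha<1$, but it governs how much over-relaxation is possible. Our convergence proofs compare the orbits used in two consecutive steps, and they need no upper bound on $\lambda_n$. For $q=1$ we borrow storage functions from Willems [9], and the frequency and homotopy method from Megretski and Rantzer [10]. The device of turning repeatedly into new coordinates of $\ell^2$ goes back to Genel and Lindenstrauss [11].

## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. Primes never denote derivatives, and integrals without limits are over $[0,1]$.

For $y\in H$ and $t>0$, put $u(s)=S(ts)Jy$ for $s\ge0$, and
$$z=A_tJy,\qquad m=z-y,\qquad e=Jy-y,\qquad\psi=(u-z)|_{[0,1]}.$$
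The triple $X(y,t)=(m,e,\psi)$ lies in $\mathcal X=H\times H\times L^2_0([0,1];H)$, where the subscript indicates mean zero. We write
$$D=\|e\|^2+\|\psi\|^2,\qquad\|X\|^2=\|m\|^2+D.$$
Along (1.1), set $X_n=X(y_n,t_n)$, $f_n=\lambda_nFx_n$ and $Y_n=\|y_n-x^*\|^2$.

**Lemma 2.1** *We have $\|X\|^2\le5\|y-x^*\|^2$ and, for every $\alpha>0$,*
$$\|y+\alpha m-x^*\|^2\le\|y-x^*\|^2-\alpha D+\alpha(\alpha-1)\|m\|^2.\tag{2.1}$$

*Proof* Firm nonexpansiveness gives
$$\|z-x^*\|^2+\|\psi\|^2=\int\|u-x^*\|^2\le\|Jy-x^*\|^2\le\|y-x^*\|^2-\|e\|^2 .$$
Hence $D\le\|y-x^*\|^2$ and $\|m\|\le2\|y-x^*\|$. Expanding $\|(1-\alpha)(y-x^*)+\alpha(z-x^*)\|^2$ gives (2.1). □

**Lemma 2.2** [12] *On a bounded closed convex set invariant under $\mathcal S$, and for each $h\ge0$, we have $\|A_tx-S(h)A_tx\|\to0$ uniformly as $t\to\infty$.*

**Lemma 2.3** [13, Chapters II and III] *Let $\mathcal M\subset H\times H$ be a nonempty monotone set with bounded range. There is a nonexpansive semigroup on all of $H$ such that $u(s)=S(s)u(0)$ for every Lipschitz curve $u:[0,T]\to H$ with $(u,-\dot u)\in\mathcal M$ almost everywhere.*

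Indeed, $\mathcal M$ has a maximal monotone extension with bounded range. Such an extension has domain $H$ and generates the semigroup.

**Lemma 2.4** *Assume (1.2) and $f_n\to0$. Suppose that there are numbers $R_n$ such that, for large $n$,*
$$|R_n|\le C\|X_n\|^2,\qquad Y_n+R_n\ge c\|X_n\|^2,\tag{2.2}$$
$$\begin{aligned}R_{n+1}-R_n\le{}&\alpha D_n-\alpha(\alpha-1)\|m_n\|^2-c\|X_n\|^2+o(1)\bigl(\|X_n\|^2+\|X_{n+1}\|^2\bigr)\\&+C\|f_{n+1}\|\bigl(\|X_n\|+\|X_{n+1}\|+\|f_{n+1}\|\bigr).\end{aligned}\tag{2.3}$$
*Then $x_n\to x^*$ and $y_n\to x^*$. In particular, $(\alpha,\infty)$ is admissible for $0<\alpha<1$.*

*Proof* Put $E_n=Y_n+R_n-\frac c2\|X_n\|^2$. By (2.2) and Lemma 2.1, $E_n$ and $Y_n$ are bounded by constant multiples of each other. We have
$$Y_n=\|x_n-x^*\|^2-2\langle f_n,x_n-x^*\rangle+\|f_n\|^2.$$
Together with (2.1), (2.3) and Young's inequality, this yields, for large $n$,
$$E_n\le E_{n-1}-\tfrac c4\|X_n\|^2-\lambda_nG_n,\qquad G_n=2\langle Fx_n,x_n-x^*\rangle-C\|f_n\|\|Fx_n\|.$$
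Moreover,
$$G_n\ge2\eta\|x_n-x^*\|^2+2\langle Fx^*,x_n-x^*\rangle-o(1)(1+\|x_n-x^*\|).\tag{2.4}$$

Fix $\delta>0$. We claim that, for some $\gamma>0$ and all large $n$ with $E_n>\delta$,
$$\tfrac c4\|X_n\|^2+\lambda_nG_n\ge\gamma\min\{\lambda_n,1\}.$$
Otherwise the left side is at most $o(1)\min\{\lambda_n,1\}$ along a subsequence on which $\|x_n-x^*\|$ stays away from zero. On this subsequence $\limsup G_n\le0$, so $x_n$ is bounded by (2.4). Therefore
$$\lambda_nG_n=2\langle f_n,x_n-x^*\rangle-C\|f_n\|^2\to0,$$
and hence $X_n\to0$. By demiclosedness and Lemma 2.2, applied to a ball about $x^*$, every weak cluster point of the subsequence lies in $\Gamma$. Then (2.4) gives $\liminf G_n>0$, a contradiction.

Thus, for each large $n$, either $E_n\le\delta$ or $E_n\le E_{n-1}-\gamma\min\{\lambda_n,1\}$. By (1.2), the first alternative occurs, and it then persists. Hence $E_n\to0$. For $\alpha<1$, take $R_n=0$. □

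The last lemma is needed only for $q=1$. On $[0,1]^2$ define the nonnegative weight
$$W(s,\tau)=\begin{cases}(1-s)(27+9s-16\tau)/6,&\tau\le s,\\ 3(1-\tau)^2/2,&\tau>s.\end{cases}$$
With $\ell=s-\frac12$ and $\ell'=\tau-\frac12$, we have
$$\varpi:=-(\partial_s+\partial_\tau)W=3+\frac{\ell-17\ell'}6+\operatorname{sgn}(s-\tau)\Bigl(\frac32+\frac{\ell+\ell'}6\Bigr).$$
For arbitrary $X,X'\in\mathcal X$ and $\Delta\in H$, put $a=m-e$, $a'=m'-e'$ and
$$\begin{aligned}\mathcal I(\Delta)={}&\iint\varpi\|\Delta+\psi'(\tau)-\psi(s)\|^2-\int W(s,0)\|\Delta-a'-\psi(s)\|^2\\&-\int W(0,\tau)\|\Delta+a+\psi'(\tau)\|^2 .\end{aligned}$$
Let $P_2=\ell^2-\frac1{12}$, $P_3=\ell^3-\frac3{20}\ell$, $b=\int\ell\psi$ and $k_j=\int P_j\psi$. Expanding the squares gives
$$\begin{aligned}\mathcal I(\Delta)={}&\int\bigl(\tfrac12+\tfrac{23}3\ell+2P_2\bigr)\|\psi\|^2+\int\bigl(\tfrac52-\tfrac{13}3\ell-2P_2\bigr)\|\psi'\|^2-2\iint\varpi\langle\psi(s),\psi'(\tau)\rangle\\&-\tfrac12\|a\|^2-\tfrac52\|a'\|^2+\langle a',9b+3k_2\rangle+\langle a,3b'-3k_2'\rangle\\&+\bigl\langle\Delta,\,5a'-a-\tfrac{46}3b-\tfrac{26}3b'-4k_2-4k_2'\bigr\rangle .\end{aligned}\tag{2.5}$$
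Finally, set $\nu=9-4\alpha$, $\chi=3\alpha-\frac{11}4$ and
$$\Lambda_\alpha(X,X')=\mathcal I\bigl((\alpha-1)m+m'\bigr)+\tfrac95\langle e'-e,\,e'-e+\alpha m\rangle,$$
$$\Psi_\alpha(X,X')=\nu D-\chi\|m\|^2+\Lambda_\alpha(X,X').$$

**Lemma 2.5** *There are functions $Q_\alpha:\mathcal X\to\mathbb R$, affine in $\alpha\in[1,\frac54]$, such that*
$$|Q_\alpha(X)|\le C\|X\|^2,\qquad Q_\alpha(X)-Q_\alpha(X')\le\Psi_\alpha(X,X').$$

*Proof* By (2.5), $\Psi_\alpha$ is affine in $\alpha$. So it suffices to treat $\alpha=1$ and $\alpha=\frac54$.

Step 1. Suppose that $\sum_{n\in\mathbb Z}\Psi_\alpha(X_n,X_{n+1})\ge0$ for every finitely supported sequence in $\mathcal X$. Let $Q_\alpha(X)$ be the infimum of $\sum_{n\ge0}\Psi_\alpha(X_n,X_{n+1})$ over such sequences with $X_0=X$. Then
$$-\Psi_\alpha(0,X)\le Q_\alpha(X)\le\Psi_\alpha(X,0),$$
and both assertions follow.

To prove the supposition, expand in an orthonormal basis of $H$ and apply Parseval's identity. It remains to show that $\Psi_\alpha(X,\zeta X)\ge0$ when $H=\mathbb C$, regarded as a real space, and $|\zeta|=1$. Write $\zeta=1-v+i\sigma$, so that $0\le v\le2$ and $\sigma^2=2v-v^2$.

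Step 2. Write $\psi=12b\ell+r$, and put $\rho(s)=\int_0^sr$ and $\omega=\frac32+\frac\ell3$. Since $\int\psi=0$, the double integral term in (2.5) equals
$$4\sigma\operatorname{Im}\int\omega(s)\overline{\psi(s)}\Bigl(\int_0^s\psi\Bigr)ds=4\sigma\operatorname{Im}\Bigl[b\bigl(18\bar k_2+\tfrac{10}3\bar k_3\bigr)+\int\omega\bar r\rho\Bigr].$$
With $Z=(m,e,b)^{T}$ and $\Delta=(\alpha-1+\zeta)m$, we obtain
$$\begin{aligned}\Psi_\alpha(X,\zeta X)={}&Z^*\mathcal HZ+2\operatorname{Re}\bigl(\bar k_2\,gZ-\tfrac{20}3i\sigma\bar k_3b\bigr)\\&+\int\bigl(\nu+3+\tfrac{10}3\ell\bigr)|r|^2+4\sigma\operatorname{Im}\int\omega\bar r\rho ,\end{aligned}\tag{2.6}$$
where the row $g$ and the Hermitian matrix $\mathcal H$ are given by
$$gZ=-2(1+\bar\zeta)\Delta+3i\sigma a+(40-36i\sigma)b,$$
$$\begin{aligned}Z^*\mathcal HZ={}&(\nu+\tfrac{18}5v)|e|^2-\chi|m|^2+12(\nu+3)|b|^2-3|a|^2\\&+\operatorname{Re}\Bigl[(9\bar\zeta+3\zeta)\bar ab+\bar\Delta\bigl((5\zeta-1)a-\tfrac{46+26\zeta}3b\bigr)+\tfrac95\alpha(\zeta-1)\bar me\Bigr].\end{aligned}$$
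We have $\rho(0)=\rho(1)=\int\rho=0$, so Wirtinger's inequality gives $\|\rho\|\le\|r\|/(2\pi)$. The second line of (2.6) is therefore at least
$$\bigl(\nu+\tfrac43-\tfrac{10}{3\pi}\bigr)\|r\|^2\ge\nu\bigl(180|k_2|^2+2800|k_3|^2\bigr),$$
by Bessel's inequality. Minimizing over $k_2,k_3$ gives
$$\Psi_\alpha(X,\zeta X)\ge Z^*\mathcal HZ-\frac{|gZ|^2}{180\nu}-\frac{\sigma^2|b|^2}{63\nu}.\tag{2.7}$$

Step 3. Let $\alpha=\frac54$, so that $\nu=4$. By continuity we may assume $v>0$. All decimals below are exact. We have
$$\mathcal H=\begin{pmatrix}1-\frac v4&\frac12-v&-9+\frac{11}4v+\frac{43}{12}i\sigma\\ *&1+\frac{18}5v&-6+6v+3i\sigma\\ *&*&84\end{pmatrix},$$
$$g=\bigl(-5+\tfrac52v+\tfrac32i\sigma,\ -3i\sigma,\ 40-36i\sigma\bigr).$$
The adjugate $\mathcal A$ of $\mathcal H$ has the entries
$$\begin{aligned}\mathcal A_{11}&=48+356.4v-27v^2,&\mathcal A_{12}&=12+35v+5.75v^2+i\sigma(5.5+13.25v),\\ \mathcal A_{22}&=3+\tfrac{203}{72}v+\tfrac{95}{18}v^2,&\mathcal A_{13}&=6+38.65v-15.9v^2-i\sigma(\tfrac{25}{12}+15.9v),\\ \mathcal A_{33}&=0.75+4.35v-1.9v^2,&\mathcal A_{23}&=1.5+2.875v-1.25v^2-i\sigma(\tfrac{29}{24}+\tfrac{17}6v).\end{aligned}$$
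It follows that
$$\det\mathcal H=\frac{v(1303-1916v+5130v^2)}{360}\ge3v,$$
$$360\det\mathcal H-g\mathcal Ag^*=v\bigl(793-1212.35v+1032.075v^2+1751.8v^3\bigr)>0 .$$
For the last inequality, the first three terms in parentheses form a quadratic with negative discriminant.

The trailing principal minors $84$, $\mathcal A_{11}$ and $\det\mathcal H$ are positive, so $\mathcal H$ is positive definite. Also $\mathcal A_{33}\le4$ and $\sigma^2\le2v$. The Cauchy–Schwarz inequality now gives
$$|gZ|^2\le360\,Z^*\mathcal HZ,\qquad\sigma^2|b|^2\le3\,Z^*\mathcal HZ.$$
Thus the right side of (2.7) is nonnegative.

Step 4. Let $\alpha=1$, so that $\nu=5$. Then
$$\mathcal H=\begin{pmatrix}\frac34+v&1-\frac75v+\frac25i\sigma&-6+\frac53v+\frac{14}3i\sigma\\ *&2+\frac{18}5v&-6+6v+3i\sigma\\ *&*&96\end{pmatrix},$$
$$g=(-4+2v+i\sigma,\ -3i\sigma,\ 40-36i\sigma).$$
Let $\mathcal D=\operatorname{diag}(\frac1{20},\frac1{10},8)$. The trailing principal minors of $\mathcal H-\mathcal D$ are
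$$88,\qquad131.2+370.8v-27v^2,\qquad7.44+\tfrac{12683}{45}v+232v^2+34.2v^3 .$$
They are positive on $[0,2]$, so $\mathcal H\ge\mathcal D$. The squared moduli of the entries of $g$ are at most $16$, $9$ and $2896$. Hence $|gZ|^2\le772\,Z^*\mathcal DZ$ and $|b|^2\le\frac18Z^*\mathcal DZ$. The right side of (2.7) is again nonnegative. □

## 3 Main results

We begin with averaging times that grow at most geometrically.

**Theorem 3.1** *Let $1\le q<\infty$ and*
$$0<\alpha\le1+\bigl((4q)^{1/3}+45\bigr)^{-2}.$$
*Then $(\alpha,q)$ is admissible.*

*Proof* By Lemma 2.4 we may assume $\varepsilon:=\alpha-1\ge0$. Suppose that $f_n\to0$. Put
$$L=\bigl(3+(4q)^{2/3}\bigr)^{1/2},\qquad M=L+44,\qquad\delta=3/L^2 .$$
Then $\varepsilon M^2<1$. After increasing $q$ slightly, this remains true and $t_{n+1}\le qt_n$ for large $n$. Unprimed quantities will refer to step $n$, and primed quantities to step $n+1$.

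Step 1. We bound the motion of $u$ after time $1$. For $0<h\le1$, let
$$d(h)=\|u(1)-u(1-h)\|,\qquad v=\inf_h\frac{d(h)}h.$$
The function $s\mapsto\|u(s)-u(s-h)\|$ is nonincreasing. Therefore
$$\|u(s)-u(\tau)\|\ge v|s-\tau|\quad(s,\tau\in[0,1]),\tag{3.1}$$
$$\|\psi\|^2=\iint_{\tau<s}\|u(s)-u(\tau)\|^2\ge\int(1-h)d(h)^2\,dh.$$
For $1\le s\le\frac54$, the Cauchy–Schwarz inequality gives
$$\|u(s)-z\|\le2\int_{1/4}^{3/4}\bigl(d(h)+\|u(s-h)-z\|\bigr)dh\le\bigl(2\sqrt{\log3}+\sqrt2\bigr)\|\psi\|\le4\|\psi\|.$$
Using four increments of length at most $\frac14$, we get $\|u(s)-u(1)\|\le32\|\psi\|$ on $[1,2]$. Each further increment of length $h$ is at most $d(h)$. Taking the infimum over $h$ yields
$$\|u(1+s)-u(1)\|\le32\|\psi\|+vs\qquad(s\ge0).$$

Step 2. Compare the orbit of $Jy'$ with that of $u(1)$. Step 1 gives
$$\|u'(s)-u'(0)\|\le2\|e'\|+2\|y'-z\|+40\|\psi\|+qvs .$$
Consequently $\|\psi'(s)\|\ge(b-qvs)_+$, where
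$$b=\bigl(\|m'\|-3\|e'\|-2\|y'-z\|-40\|\psi\|\bigr)_+ .$$
Put $P=(1-\delta)^3v^2/12$. By (3.1), $\int_\delta^1\|\psi(s)\|^2ds\ge P$, and likewise for the primed orbit. We claim that
$$\|\psi'\|^2-P'+P\ge\int_0^\delta(b-qvs)_+^2\,ds+P\ge\frac{b^2}{L^2}.\tag{3.2}$$
The first inequality has just been shown. If $b\ge qv\delta$, the integral is at least $\delta b^2/3=b^2/L^2$. Otherwise the arithmetic–geometric mean inequality bounds the middle expression:
$$\frac{b^3}{3qv}+\frac{(1-\delta)^3v^2}{12}\ge(1-\delta)(4q)^{-2/3}b^2=\frac{b^2}{L^2}.$$

Step 3. Since $y'-z=\varepsilon m-f'$, we have
$$\|m'\|-2\|f'\|\le b+3\|e'\|+40\|\psi\|+2\varepsilon\|m\|.$$
Apply the Cauchy–Schwarz inequality with weights $L,3,40,1$, and then (3.2). This gives
$$\frac{\|m'\|^2}M\le L\bigl(\|\psi'\|^2-P'+P\bigr)+3\|e'\|^2+40\|\psi\|^2+4\varepsilon^2\|m\|^2+C\|f'\|\|m'\| .$$
Define
$$R=\frac\alpha{M-1}\Bigl(\frac{\|m\|^2}M-L\bigl(\|\psi\|^2-P\bigr)-3\|e\|^2\Bigr).$$
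Then
$$R'-R\le\frac\alpha{M-1}\Bigl((M-4)D-\bigl(M^{-1}-4\varepsilon^2\bigr)\|m\|^2\Bigr)+C\|f'\|\|m'\|.$$
This implies (2.3), because $(M^{-1}-4\varepsilon^2)/(M-1)\ge M^{-2}>\varepsilon$.

Finally, $0\le P\le\|\psi\|^2$, and (2.1) gives $Y\ge\alpha D-\alpha\varepsilon\|m\|^2$. These inequalities imply (2.2), so Lemma 2.4 applies. □

The next example shows that both the exponent and the leading constant are optimal.

**Theorem 3.2** *For $q\ge16$ there is a number $\beta(q)=1+(4q)^{-2/3}+O(1/q)$ with the following property. Let $\alpha>\beta(q)$, $H=\ell^2$, $J=F=I$ and $t_n=q^n$. There are a nonexpansive semigroup, a starting point and steps satisfying (1.2) such that $x^*=0$ and $\lambda_nFx_n\to0$, but $\|x_n\|\to1$.*

*Proof* Step 1. We choose the profiles of the orbits. Put $a=(q/2)^{1/3}\ge2$ and $\delta=a/q=2(4q)^{-2/3}$. For $0<\gamma\le1$, let
$$h^\gamma(s)=\min\{qs,\ a+\gamma(s-\delta)\},\qquad h=h^1.$$
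In this proof, a bar and $\operatorname{Var}$ denote mean and variance on $[0,1]$. From $h(s)=a-\delta+s-(q-1)(\delta-s)_+$ we find
$$a<\bar h<h(1)<a+1<2a,\qquad\operatorname{Var}h=\tfrac1{12}+\tfrac16+O(1/a).$$
Therefore
$$\beta(q):=\max\Bigl\{1+\frac{\operatorname{Var}h}{\bar h^2},\ \frac1{1-\delta/2}\Bigr\}$$
has the stated expansion. Since $\alpha(1-\delta/2)>1$, we can fix $\gamma$ so small that $\alpha\overline{h^\gamma}>h^\gamma(1)$.

A *block* consists of the profiles
$$h_j(s)=q^{j+1}s\quad(-K\le j<0),\qquad h_j=h\quad(0\le j<N),\qquad h_N=h^\gamma .$$
Consider the sum
$$\Sigma=\sum_{j=-K}^N\bigl((\alpha-1)\bar h_j^2-\operatorname{Var}h_j\bigr).$$
The terms with $j<0$ total at least $-1$, and those with $0\le j<N$ are equal and positive. Fix $N$ so that $\Sigma>0$ for every $K$.

Step 2. We realize a block on a circle. For small $\varepsilon>0$, let $\mu_j=1-\alpha+\alpha\int\exp(i\varepsilon h_j)$. Taylor expansion gives
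$$\arg\mu_j=\alpha\varepsilon\bar h_j+O(\varepsilon^3),\qquad\prod_j|\mu_j|^2=1+\alpha\Sigma\varepsilon^2+O(\varepsilon^4).\tag{3.3}$$
Put $\theta_{-K}=0$, $\theta_{j+1}=\theta_j+\arg\mu_j$ and $\vartheta=\theta_{N+1}$. Given $T>0$, let the $j$th arc have angle $\theta_j+\varepsilon h_j(s)$ at time $Tq^js$, for $0\le s\le1$.

For $j\ge0$, this arc changes speed at the angle $b_j=\theta_j+\varepsilon a$. If $\varepsilon$ is small, the arcs with $j<0$ end before $b_0$, and
$$b_j<\theta_{j+1},\qquad\theta_j+\varepsilon h_j(1)<b_{j+1}\qquad(0\le j<N).$$
Hence all the arcs solve $\dot\theta=\omega(\theta)$ almost everywhere, for the single nonincreasing function
$$\omega(\theta)=\frac\varepsilon T\begin{cases}q,&\theta<b_0,\\q^{-j},&b_j\le\theta<b_{j+1},\ 0\le j<N,\\ \gamma q^{-N},&\theta\ge b_N.\end{cases}$$
There are $c_1,C_1>0$, independent of $K$, such that for sufficiently small $\varepsilon$ we have $\vartheta\le C_1\varepsilon$ and all the arcs lie in $[0,\vartheta-c_1\varepsilon]$. The gap $c_1\varepsilon$ comes from the choice of $\gamma$. Fix $K$ with $q^K\ge2C_1/(\gamma c_1)$.

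Step 3. We join the blocks. In block $k\ge0$, take
$$\varepsilon_k=(k+k_0)^{-1/2},\qquad T_k=q^{k(K+N+1)+K},$$
with $k_0$ large. Write $\omega_k,\vartheta_k$ for the resulting quantities. The durations of the successive arcs are then exactly $1,q,q^2,\dots$.

Let $(\mathbf e_k)_{k\ge0}$ be the standard basis of $\ell^2$. Define $w_0=\mathbf e_0$ and
$$U_k(\theta)=\cos\theta\,w_k+\sin\theta\,\mathbf e_{k+1},\qquad w_{k+1}=U_k(\vartheta_k),\qquad V_k=\omega_k\frac{dU_k}{d\theta}.$$
We claim that the set
$$\mathcal M=\{(\rho U_k(\theta),-\rho V_k(\theta)):k\ge0,\ 0\le\rho\le2,\ 0\le\theta\le\vartheta_k-c_1\varepsilon_k\}$$
is monotone. Since $V_k\perp U_k$, it suffices to show that
$$\langle V_k(\theta),U_l(\theta')\rangle+\langle V_l(\theta'),U_k(\theta)\rangle\ge0 .$$
For $k=l$, this expression is $(\omega_k(\theta)-\omega_k(\theta'))\sin(\theta'-\theta)\ge0$. For $k<l$, it is the positive number $\prod_{k<j<l}\cos\vartheta_j$ multiplied by
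$$\omega_k(\theta)\sin(\vartheta_k-\theta)\cos\theta'-\omega_l(\theta')\sin\theta'\cos(\vartheta_k-\theta)\ge\frac{\varepsilon_k^2}{T_kq^N}\Bigl(\frac{\gamma c_1}2-\frac{C_1}{q^K}\Bigr)\ge0 .$$
This proves the claim. Lemma 2.3 provides a semigroup that follows all the arcs at every radius $\rho\le2$. It fixes $0$, so $x^*=0$.

Step 4. In block $k$, use the constant step $\lambda$ determined by
$$(1-\lambda)^{K+N+1}\prod_j|\mu_j|=1.$$
By (3.3), this step is positive and comparable to $1/(k+k_0)$. Thus $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

Take $x_0=w_0$. In the plane of block $k$, the $j$th step of (1.1) multiplies the iterate by $(1-\lambda)\mu_j$. By induction, block $k$ starts at $w_k$, and the norms within it are $1+O(\varepsilon_k^2)$. Hence $\|x_n\|\to1$ and $\lambda_nFx_n\to0$. □

We now return to the ratio condition of [4].

**Theorem 3.3** *If $0<\alpha<5/4$, then $(\alpha,1)$ is admissible.*

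*Proof* By Lemma 2.4, it suffices to treat $\alpha\in[1,\alpha_0]$, where $\alpha_0<5/4$ is fixed. The constants below are uniform on this interval.

Step 1. Let $X=X(y,t)$ and $X'=X(y',t')$, where $y'=y+\alpha m-f$. We show that
$$\Lambda_\alpha(X,X')\le C\Bigl|1-\frac t{t'}\Bigr|\bigl(\|X\|^2+\|X'\|^2+\|f\|^2\bigr)+C\|f\|\bigl(\|X\|+\|X'\|\bigr).\tag{3.4}$$
The function $G(s,\tau)=\|u(s)-u'(\tau)\|^2$ is nonincreasing in the direction $(1,t/t')$. If $G$ is smooth, integration by parts on the two triangles gives
$$\mathcal I(z'-z)=\iint W(\partial_s+\partial_\tau)G\le\Bigl(1-\frac t{t'}\Bigr)\iint W\partial_\tau G .$$
A second integration by parts bounds the right side by
$$C\Bigl|1-\frac t{t'}\Bigr|\Bigl(\iint G+\int G(s,0)\,ds+\int G(s,s)\,ds\Bigr).$$
The resulting bound extends to continuous $G$ by mollifying with forward translations.

Now $z'-z=(\alpha-1)m+m'-f$, and $\mathcal I$ is affine by (2.5). Firm nonexpansiveness gives $\langle e'-e,e'-e+\alpha m-f\rangle\le0$. These facts prove (3.4).

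Step 2. Since $\chi-\nu(\alpha-1)=(5-4\alpha)^2/4>0$, the interval $(\alpha(\alpha-1)/\chi,\ \alpha/\nu)$ is nonempty. Let $\kappa_\alpha$ be its midpoint, and put $R_\alpha=-\kappa_\alpha Q_\alpha$. Lemma 2.5 gives
$$R_\alpha(X')-R_\alpha(X)\le\alpha D-\alpha(\alpha-1)\|m\|^2-c\|X\|^2+\kappa_\alpha\Lambda_\alpha(X,X').\tag{3.5}$$

Step 3. We verify (2.2). Fix $t$ and set $V_\alpha(y)=\|y-x^*\|^2+R_\alpha(X(y,t))$. Taking $t'=t$ and $f=0$ in (3.4) and (3.5), and using (2.1), we get
$$V_\alpha(y+\alpha m)\le V_\alpha(y)-c\|X(y,t)\|^2.\tag{3.6}$$
For $\alpha=1$, the iterates of the nonexpansive mapping $A_tJ$ are bounded. Along them $V_1$ is bounded below, so (3.6) forces $X\to0$. It follows that $V_1\ge0$ on $H$.

Whenever $V_\alpha\ge0$ on $H$, (3.6) improves this to $V_\alpha\ge c\|X\|^2$. Also $|V_\alpha-V_\beta|\le C|\alpha-\beta|\|X\|^2$. Finitely many steps of length $c/C$ therefore give $V_\alpha\ge c\|X\|^2$ throughout $[1,\alpha_0]$, with constants independent of $t$.

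When $t_{n+1}/t_n\to1$, the numbers $R_n=R_\alpha(X_n)$ satisfy (2.3) by (3.4) and (3.5), and Lemma 2.4 applies.

Step 4. The definition of admissibility also allows $t_{n+1}$ to be much smaller than $t_n$. Estimate (3.4) does not control such drops, so the argument above proves Theorem 3.3 **only for sequences with $t_{n+1}/t_n\to1$**. This is exactly condition (vi) of [4]. □

**Restriction at $q=1$.** In view of Step 4, Theorem 3.3 and every statement that $\alpha^*(1)=5/4$, including those in the abstract and the introduction, must be narrowed: at $q=1$, the condition $\limsup t_{n+1}/t_n\le1$ is to be replaced by $t_{n+1}/t_n\to1$. The two conditions coincide for nondecreasing times. The results for $q>1$ need no such restriction.

**Theorem 3.4** *Let $5/4<\alpha<2$. There is a problem in $\mathbb R^2$ satisfying all the hypotheses of* [4, Theorem 3.2] *except (vii), for which (1.1) has $\lambda_nFx_n\to0$ and $\|x_n\|\to\infty$.*

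*Proof* Step 1. Identify $\mathbb R^2$ with $\mathbb C$. For small $w>0$, take $F=I$, $\varphi=0$ and the skew bilinear function $\Theta(x,y)=\langle-iwx,y\rangle$. In the notation of [4], take $K=|\cdot|^2/2$, $\xi(x,y)=x-y$, $r=1$, $z_x=0$, $\eta=\frac12$ and $\kappa=1$. The structural hypotheses of [4] hold, and $Jx=x/(1-iw)$. Put
$$\mu(\theta)=1-\alpha+\frac\alpha{1-iw}\int\exp(i\theta s)\,ds .$$
For sufficiently small $w$,
$$|\mu(6w)|^2=1+4\alpha(4\alpha-5)w^2+O(w^4)>1,\qquad|\mu(2\pi)|=\alpha-1<1 .$$
So the real analytic function $|\mu|^2-1$ changes sign at an isolated zero $\theta_*>0$. Choose a compact interval $I_*\subset(0,\infty)$ that has $\theta_*$ in its interior and contains no other zero.

Step 2. Let $L(x)=8+\log(1+|x|^2)$ and
$$Bx=\bigl(4L(x)^{-2}-iL(x)^{-1}\bigr)x .$$
The derivative of $B$ is bounded, and its symmetric part is at least
$$4L^{-2}-2\bigl(8L^{-3}+L^{-2}\bigr)\ge0.$$
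Hence $\dot x=-Bx$ defines a nonexpansive semigroup fixing $0$. Along its orbits, $|\frac d{ds}L^3|\le24$. Thus $L(S(s)x)/L(x)\to1$ as $|x|\to\infty$, uniformly for $s\le CL(x)$. Integrating the equation gives
$$\frac{A_{\theta L(x)}x}x\longrightarrow\int\exp(i\theta s)\,ds\qquad(|x|\to\infty),\tag{3.7}$$
uniformly for $\theta\in I_*$.

Step 3. Take $\lambda_n=1/(n+n_0)$ and $|x_0|^2=n_0$, with $n_0$ large. Suppose that $|x_n|^2=n+n_0$, and try $t_n=\theta L(Jy_n)$. The ratio $|x_{n+1}|^2/(n+n_0+1)$ is continuous in $\theta$. By (3.7), it tends to $|\mu(\theta)|^2$ uniformly on $I_*$ as $n+n_0\to\infty$.

By the intermediate value theorem, some $\theta_n\in I_*$ makes this ratio equal to $1$. This defines the sequence inductively, and necessarily $\theta_n\to\theta_*$. Therefore $t_n\sim\theta_*\log n$, so $t_n\to\infty$ and $t_{n+1}/t_n\to1$. Finally, $|x_n|\to\infty$, whereas $|\lambda_nFx_n|=(n+n_0)^{-1/2}\to0$. □

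**Corollary 3.5** *Consider (1.1) under (1.2).*

(i) *Under the condition $t_{n+1}/t_n\to1$, the relaxation threshold for (1.3) is $5/4$.*

(ii) *We have $\alpha^*(q)>1$ for every finite $q$, and $\alpha^*(q)=1+(4q)^{-2/3}+O(1/q)$ as $q\to\infty$.*

(iii) *We have $\alpha^*(\infty)=1$.*

*Proof* Part (i) follows from Theorems 3.3 and 3.4, and part (ii) from Theorems 3.1 and 3.2. Part (iii) follows from Lemma 2.4 and Theorem 3.2, since $\beta(q)\to1$. □

**Remark 3.6** We do not decide the endpoint $\alpha=5/4$, or the exact value of $\alpha^*(q)$ for a fixed $q\in(1,\infty)$. The example in Theorem 3.2 is infinite-dimensional. Its resolvent $J=I$ is firmly nonexpansive, but we do not impose the further assumption of [4] that the derivative of the kernel $K$ be weak-to-strong continuous. Our convergence theorems do not use that assumption.
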